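\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\D}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title{Which Agents Need Damping in Velocity-free Attitude Synchronization over a Tree?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Velocity-free attitude synchronization from vector measurements obtains its damping from an auxiliary system run by every agent. We ask which agents of an undirected tree need one. For all inertias and gains, almost global asymptotic stability survives when only the leaves are damped, and one leaf can be spared in the leaderless case. We then prove two converses that linearization does not detect. In the leaderless scheme, with a common coupling gain and generic inertias, any two undamped leaves can spin forever while all other agents stay at rest. In the leader--follower scheme, with three independent inertial vectors and a suitable reference attitude, a weakly coupled undamped follower leaf of generic inertia keeps spinning from an open set of initial conditions when all other agents are damped. The desired equilibrium is nevertheless locally exponentially stable.
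\end{abstract}

\section{Introduction}
Rigid bodies coupled through their attitudes need damping in order to synchronize. When gyroscopes are available, each agent can feed back its angular velocity \cite{BT,LFT}. When they are not, the damping can be produced by an auxiliary attitude system. This device was introduced for one body in \cite{T08}, carried over to networks in \cite{AT09}, and adapted to vector measurements in \cite{TRB}. Afshari, Boughellaba and Tayebi \cite{ABT} combined these ideas into leaderless and leader--follower schemes that are almost globally asymptotically stable on undirected trees. Hybrid velocity-free schemes with global guarantees are given in \cite{BBT,LWS}.

In these designs every agent is damped. It is natural to ask at which agents the auxiliary system of \cite{ABT} can be switched off. Such an agent runs a memoryless law, and it no longer needs the inertial coordinates of the measured vectors.

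The corresponding question is well understood for linear mass--spring--damper networks. Koerts, B\"urger, van der Schaft and De Persis \cite{KBSD} proved that a tree reaches consensus for all parameter values exactly when its damped nodes form a zero forcing set. This means that all nodes become marked if one marks the damped nodes and then repeatedly marks any node that is the only unmarked neighbor of a marked node. For generic gains, even one damped agent stabilizes the linearized leader--follower scheme (Lemma~\ref{lem:lin}).

We show that the answer on $SO(3)$ is different, and is governed by the leaves.
\begin{itemize}
\item For all inertias and gains, it suffices to damp all leaves but one in the leaderless case, and all leaves other than the leader in the leader--follower case (Theorems~\ref{th:suff} and~\ref{th:suffLF}).
\item In the leaderless case, with the common coupling gain of \cite{ABT} and generic inertias, this condition is necessary for all solutions to come to rest (Theorem~\ref{th:spin} and Corollary~\ref{cor:LL}). Damping every interior agent does not compensate for a second undamped leaf.
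\item In the leader--follower case, with three independent inertial vectors and generic inertias, the condition is necessary for almost global stability to hold for all edge gains and reference attitudes (Theorem~\ref{th:open} and Corollary~\ref{cor:LF}).
\end{itemize}

The obstruction is a spin that the neighbors cannot feel. A body can turn about a fixed axis while exchanging a constant nonzero torque with a neighbor at rest, and its gyroscopic torque can balance this constant.

Several ingredients are classical. Recovering an attitude from the coupling torque is an equation of Moser--Veselov type \cite{MV}, which can have infinitely many solutions \cite{CL}. Permanent rotations about nonprincipal axes go back to Staude \cite{St}, and special motions of one body in several constant fields are studied in, \emph{e.g.}, \cite{Go}. Our Floquet analysis uses the principle that the symplectic signature of a mode determines how weak dissipation moves it \cite{MK}. Attracting rotations of a different origin were recently found for consensus on spheres over directed graphs \cite{ST}.

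\section{Preliminaries}
\subsection{Communication Graph}
The agents are the vertices $\mathcal V=\{1,\dots,N\}$, $N\ge2$, of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. The set of neighbors of $i$ is $\mathcal N_i$. A \emph{leaf} is a vertex with exactly one neighbor. Two leaves are \emph{siblings} if they have the same neighbor.

\subsection{Notations and Attitude Representation}
Attitudes are represented by matrices in $SO(3)$. For $x\in\mathbb R^3$, the matrix $x^\times$ is defined by $x^\times y=x\times y$. We use
\begin{equation}\label{eq:id}
\begin{aligned}
(x\times y)^\times&=yx^\top-xy^\top,\\
x^\times P+P^\top x^\times&=\big((\tr(P)I-P)x\big)^\times .
\end{aligned}
\end{equation}
The imaginary unit is $\ii$, the conjugate transpose of $f$ is $f^*$, and the cross product is extended bilinearly to $\mathbb C^3$. An inertia matrix is \emph{triaxial} if its eigenvalues are distinct. A set is \emph{almost globally asymptotically stable} (AGAS) if it is stable and attracts all initial conditions outside a set of measure zero.

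\section{Problem Formulation}
Agent $i$ has inertia matrix $J_i=J_i^\top\succ0$ and obeys
\begin{equation}\label{eq:body}
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i .
\end{equation}
It measures $b_i^\ell=R_i^\top a_\ell$, where the $a_\ell$ are finitely many fixed unit vectors. Given weights $c_{\kappa\ell}>0$, $\kappa\in\{\rho,\gamma,d\}$, put $M_\kappa=\sum_\ell c_{\kappa\ell}a_\ell a_\ell^\top$ and
\[
T_\kappa(R,S)=\sum_\ell c_{\kappa\ell}\,(S^\top a_\ell)\times(R^\top a_\ell)=-T_\kappa(S,R).
\]
Only the agents in a set $\D\subseteq\mathcal V$, called \emph{damped}, run the auxiliary system
\begin{equation}\label{eq:aux}
\dot{\hat R}_i=\hat R_i\beta_i^\times,\qquad \beta_i=-T_\gamma(R_i,\hat R_i).
\end{equation}
Set $\beta_i=0$ for $i\notin\D$. The control torques are
\begin{equation}\label{eq:tau}
\tau_i=\sum_{j\in\mathcal N_i}k_{ij}T_\rho(R_i,R_j)-k_P\beta_i+k_iT_d(R_i,R_d),
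\end{equation}
with $k_{ij}=k_{ji}>0$, $k_P>0$ and $k_i=0$ for $i\ne1$. In the \emph{leaderless} scheme $k_1=0$. In the \emph{leader--follower} scheme $k_1>0$, and $R_d$ is a constant reference attitude. The laws of \cite{ABT} correspond to $\D=\mathcal V$ and a common gain $k_{ij}=k_Q$. The following assumptions hold throughout.

\begin{assumption}
Each $M_\kappa$ has three distinct eigenvalues. The smallest may be zero.
\end{assumption}
\begin{assumption}
The graph $\mathcal G$ is a tree, and $\D\neq\emptyset$.
\end{assumption}

\noindent\textbf{Problem:} For each scheme, determine the sets $\D$ for which the convergence guarantees of \cite{ABT} remain valid.

\section{Preliminary Results}
For $R,S\in SO(3)$, let $P=S^\top M_\kappa R$ and $C=\tr(P)I-P$. By \eqref{eq:id},
\begin{equation}\label{eq:T}
T_\kappa(R,S)^\times=P^\top-P=C-C^\top .
\end{equation}
If $R$ and $S$ are replaced by $R\exp(\xi^\times)$ and $S\exp(\eta^\times)$, then \eqref{eq:id} gives the first variation
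\begin{equation}\label{eq:dT}
\delta T_\kappa=C\eta-C^\top\xi .
\end{equation}
The zeros of $T_\kappa$ are known; see \cite[Lemma~3]{TRB} and \cite[Lemmas~2 and~3]{ABT}.

\begin{lemma}\label{lem:zero}
One has $T_\kappa(R,S)=0$ if and only if $RS^\top$ is the identity or a half-turn about an eigenvector of $M_\kappa$. In these cases $C$ is symmetric and nonsingular. It is positive definite if $R=S$, and has a negative eigenvalue otherwise.
\end{lemma}

We call \emph{links} the pairs $(R_i,R_j)$ for $(i,j)\in\mathcal E$, the pairs $(R_i,\hat R_i)$ for $i\in\D$ and, if $k_1>0$, the pair $(R_1,R_d)$. Their gains $k$ are $k_{ij},k_P,k_1$ and their indices $\kappa$ are $\rho,\gamma,d$, respectively. The links form a tree. As in \cite{ABT}, we use the energy
\[
V=\tfrac12\sum_i\omega_i^\top J_i\omega_i+\sum_{\text{links }(R,S)}k\tr(M_\kappa-S^\top M_\kappa R).
\]
The first variation of a link term is $kT_\kappa(R,S)^\top(\eta-\xi)$, so
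\begin{equation}\label{eq:Vdot}
\dot V=-k_P\sum_{i\in\D}\|\beta_i\|^2 .
\end{equation}

Let $\mathcal U$ be the set of equilibria at which all $\omega_i$ and all link torques vanish. The desired set $\Gamma\subset\mathcal U$ consists of those at which the two ends of every link agree.

At a point of $\mathcal U$, let $\eta_i$ and $\hat\eta_i$ be the variations of $R_i$ and $\hat R_i$, taken as in \eqref{eq:dT}. The variation of $R_d$ is zero. For each link, let $\Delta$ be the variation of its second end minus that of its first, so that $\delta T_\kappa=C\Delta$. Along the linearized system,
\begin{equation}\label{eq:V2}
\begin{aligned}
V_2&:=\tfrac12\sum_i\dot\eta_i^\top J_i\dot\eta_i+\tfrac12\sum_{\text{links}}k\,\Delta^\top C\Delta,\\
\dot V_2&=-k_P\sum_{i\in\D}\|\dot{\hat\eta}_i\|^2 .
\end{aligned}
\end{equation}

Let $m_1>m_2>m_3\ge0$ be the eigenvalues of $M_\rho$. Let $z$ be a unit eigenvector for $m_2$, and put $Z(\phi)=\exp(\phi z^\times)$. By \eqref{eq:id} and \eqref{eq:T},
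\begin{equation}\label{eq:planar}
T_\rho(S,Z(\phi)S)=(m_1+m_3)\sin\phi\;S^\top z .
\end{equation}
Define
\[
\lambda=\frac{m_1m_3}{m_2},\qquad h=\frac{\sqrt{(m_1^2-m_2^2)(m_2^2-m_3^2)}}{m_2}.
\]
Then $\lambda^2+h^2+m_2^2=m_1^2+m_3^2$, and hence $0<h<m_1+m_3$. The next lemma exhibits a circle of attitudes on which the coupling torque is constant.

\begin{lemma}\label{lem:circle}
There are $X,Y\in SO(3)$, both with third column $z$, with the following property. For orthonormal $e,n\in\mathbb R^3$, let $F=[\,e\;\;n\times e\;\;n\,]$, $S(e,n)=XF^\top$ and $R_\theta(e,n)=YF^\top\exp(\theta e^\times)$. Then, for all $\theta$, the matrix $P=S(e,n)^\top M_\rho R_\theta(e,n)$ satisfies
\begin{equation}\label{eq:P}
F^\top PF=\begin{bmatrix}-\lambda&0&0\\-h&-m_2\cos\theta&m_2\sin\theta\\0&m_2\sin\theta&m_2\cos\theta\end{bmatrix},
\end{equation}
and $T_\rho(R_\theta(e,n),S(e,n))=hn$.
\end{lemma}

\begin{proof}
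Since $m_3<m_2<m_1$, there is a unit vector $y'\perp z$ with $\|M_\rho y'\|=m_2$. Put $x'=-M_\rho y'/m_2$, $X=[\,x'\times z\;\;x'\;\;z\,]$ and $Y=[\,y'\times z\;\;y'\;\;z\,]$. The columns of $X^\top M_\rho Y$ have the form $(s_1,s_2,0)$, $(0,-m_2,0)$ and $(0,0,m_2)$. The determinant gives $s_1=-\lambda$, and the Frobenius norm gives $s_2=\pm h$. Reflecting $y'$ in an eigenline of $M_\rho$ in $z^\perp$ reverses the sign of $s_2$, so we may take $s_2=-h$. This proves \eqref{eq:P} for $\theta=0$. Right multiplication by the rotation through $\theta$ about the first axis gives the general case. The lower right block is symmetric, so \eqref{eq:T} yields the torque $hn$.
\end{proof}

To balance two such spins, their gyroscopic torques must be opposite and their axes must meet at a prescribed angle. Call $\vartheta$ \emph{admissible} for $(J,J')$ if there are orthonormal $e,n$ such that, with $e'=\exp(\vartheta n^\times)e$,
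\begin{equation}\label{eq:adm}
e\times Je\in\mathbb R_{>0}\,n,\qquad e'\times J'e'\in\mathbb R_{<0}\,n .
\end{equation}
This property depends only on $\vartheta$ modulo $\pi$.

\begin{lemma}\label{lem:angle}
Let $J$ and $J'$ be triaxial. At most one angle modulo $\pi$ is not admissible. If $JJ'\ne J'J$, every angle is admissible.
\end{lemma}

\begin{proof}
We first give a sufficient condition. Fix $\phi\in(0,\pi/2]$, put $c=\cos\phi$, and let $p$ be a unit eigenvector of $J$. On the manifold of pairs of unit vectors with $e^\top e'=c$, consider $e^\top Je+s\,f(e')$, where $f(e')=e'^\top J'e'$ and $s>0$. Rotating both vectors together shows that every critical point satisfies
\begin{equation}\label{eq:crit}
e\times Je=-s\,e'\times J'e' .
\end{equation}
Near the circle $\{e=p\}$, use $e$ and an angle $\theta$ as coordinates. The vector $p$ is a nondegenerate critical point of $e^\top Je$ on the sphere. By the implicit function theorem, the critical point equation in $e$ has a solution $e(s,\theta)=p+O(s)$. The reduced function of $\theta$ is $p^\top Jp+sf+O(s^2)$, with $f$ evaluated on the circle $\mathcal C=\{e':\|e'\|=1,\ p^\top e'=c\}$.

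Maximizing the reduced function gives critical points which, along a sequence $s\to0$, tend to $(p,e_*)$, where $e_*$ is some maximizer of $f$ on $\mathcal C$. Minimizing gives the same for some minimizer. In either case $J'e_*=\mu e_*+\nu p$ for scalars $\mu,\nu$. Both sides of \eqref{eq:crit}, divided by $s$, tend to $\nu\,p\times e_*$. If $\nu\neq0$, let $n$ be their common direction for small $s$. It is orthogonal to $e$ and $e'$, and therefore
\begin{equation}\label{eq:crit2}
\nu\ne0\ \Longrightarrow\ \operatorname{sign}(\nu)\,\phi\ \text{is admissible}.
\end{equation}

\emph{Case 1: $\vartheta=\pm\phi$ with $0<\phi<\pi/2$.} Let $q_+$ and $q_-$ be unit eigenvectors for the largest and smallest eigenvalues of $J'$. Let $e_*$ be a maximizer. For $e'\in\mathcal C$ and $d=e'-e_*$,
\[
d^\top(J'-\mu I)d=f(e')-f(e_*)\le0 .
\]
The lines spanned by these chords are dense in $p^\perp$, so $J'-\mu I$ is negative semidefinite on $p^\perp$. The matrix $J'-\mu I-(\nu/c)pp^\top$ has the same property and annihilates $e_*\notin p^\perp$. It is therefore negative semidefinite. Since $f(e_*)=\mu+\nu c$,
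\[
f(q_+)-f(e_*)\le(\nu/c)\big((p^\top q_+)^2-c^2\big).
\]
If $(p^\top q_+)^2\neq c^2$, the left side is positive, and $\nu$ has the sign of $(p^\top q_+)^2-c^2$. In the same way, for a minimizer, $\nu$ has the sign of $c^2-(p^\top q_-)^2$ whenever this number is nonzero.

Suppose that $\phi$ is not admissible. By \eqref{eq:crit2}, $(p^\top q_+)^2\le c^2\le(p^\top q_-)^2$ for all three eigenvectors $p$ of $J$. Summing over $p$ shows that all these numbers equal $1/3$. Then $q_+^\top q_-$ is a sum of three terms $\pm1/3$, which contradicts $q_+\perp q_-$. The argument for $-\phi$ is the same with the inequalities reversed.

\emph{Case 2: $\vartheta\in\{0,\pi/2\}$, no common eigenvector.} A unit eigenvector $e$ of $J+J'$ satisfies $e\times Je=-e\times J'e\ne0$, so $0$ is admissible. For $\phi=\pi/2$, choose $p$ so that $f$ is not constant on the great circle $\mathcal C$. This is possible because $J'$ is not scalar. A maximizer and a minimizer then span $p^\perp$. If both had $\nu=0$, then $p$ would be an eigenvector of $J'$. Hence \eqref{eq:crit2} applies, and $-\pi/2\equiv\pi/2$.

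\emph{Case 3: $\vartheta\in\{0,\pi/2\}$, a common unit eigenvector $n$.} For $e\perp n$ with polar angle $\theta$, the two vectors in \eqref{eq:adm} are positive multiples of $\sin(2\theta-2\theta_0)\,n$ and $\sin(2\theta+2\vartheta-2\theta_0')\,n$. Here $\theta_0$ and $\theta_0'$ are polar angles of eigenvectors of $J$ and $J'$. The required signs can be achieved unless $\vartheta\equiv\theta_0'-\theta_0$ modulo $\pi$. This excludes at most one of $0$ and $\pi/2$, and only when $J$ and $J'$ commute.
\end{proof}

The last lemma describes the linearized leader--follower scheme. It also holds for a single agent.

\begin{lemma}\label{lem:lin}
Fix $R_d$, $k_P$, the weights and the inertias. Linearize the leader--follower scheme at $\Gamma$, with an additional torque $f$ applied to an agent $w$. Write the result as $\dot x=A_0x+Bf$, and let $\chi(s)$ be the transfer matrix from $f$ to $\eta_w$.
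\begin{enumerate}
\item[(a)] The matrix $A_0$ is Hurwitz for almost all gains $k_1,k_{ij}$. If at most one agent is undamped, it is Hurwitz for all gains.
\item[(b)] One has $\chi(s)=\chi(0)-sG+O(s^2)$, where $\chi(0)$ and $G$ are real symmetric and $G\succ0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=\operatorname{diag}(J_i)$. Let $\frac12\eta^\top\mathcal K\eta$ be the contribution of the edge links and the reference link to $V_2$. Then $\mathcal K\succ0$.

(a) Since $V_2$ is positive definite, \eqref{eq:V2} excludes eigenvalues with positive real part. For a mode with eigenvalue $\ii\sigma$, it gives $\dot{\hat\eta}_i=0$, and hence $\eta_i=\hat\eta_i$, on $\D$. Thus $\mathcal K\eta=\sigma^2J\eta$ with $\eta\ne0$. It follows that $\sigma\ne0$ and that $\eta$ vanishes on $\D$.

Some vertex outside the support of $\eta$ is adjacent to the support. Its equation shows that it has at least two neighbors there. This is impossible if at most one agent is undamped. In general, since $\mathcal G$ is a tree, these two neighbors lie in different components $\mathcal A,\mathcal B$ of the support. The polynomials $\det(\mathcal K_{\mathcal A}-sJ_{\mathcal A})$ and $\det(\mathcal K_{\mathcal B}-sJ_{\mathcal B})$, formed from principal submatrices, then share the root $\sigma^2$.

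All their roots are positive, and $\mathcal K_{\mathcal A}$ and $\mathcal K_{\mathcal B}$ are linear in disjoint sets of gains. Scaling the first set scales the roots of the first polynomial only. The resultant is therefore a nonzero polynomial in the gains. There are finitely many pairs $\mathcal A,\mathcal B$, which proves (a).

(b) Let $E$ insert a vector into block $w$, and let $\Pi_\D$ project onto the blocks in $\D$. The auxiliary torque is $-k_P\dot{\hat\eta}_i$, and the transfer matrix from $\eta_i$ to $\hat\eta_i$ is $I+O(s)$. Hence
\[
\chi(s)=E^\top\big(\mathcal K+sk_P\Pi_\D+O(s^2)\big)^{-1}E,
\]
and $G=k_PE^\top\mathcal K^{-1}\Pi_\D\mathcal K^{-1}E$. Block $i$ of $\mathcal K^{-1}E$ is the sum of $(kC)^{-1}$ over the links common to the paths from $R_d$ to $R_i$ and to $R_w$. This sum includes the reference link, so it is positive definite. Thus $G\succ0$.
\end{proof}

\section{Leaderless Attitude Synchronization}

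\begin{theorem}\label{th:suff}
Consider the leaderless scheme \eqref{eq:body}--\eqref{eq:tau}, and suppose that at most one leaf is undamped. Then, for all inertias and gains:
\begin{enumerate}
\item[(i)] Every solution converges to a point of $\mathcal U$.
\item[(ii)] Every point of $\mathcal U\setminus\Gamma$ is unstable.
\item[(iii)] The set $\Gamma$ is AGAS.
\end{enumerate}
\end{theorem}

\begin{proof}
Root the tree at a leaf chosen so that all other leaves are damped. The function $V$ is proper and vanishes exactly on $\Gamma$. By \eqref{eq:Vdot}, solutions are bounded and $\Gamma$ is stable.

Consider a solution with constant $V$. Every $\hat R_i$ is constant, and every auxiliary link has zero torque. By Lemma~\ref{lem:zero} and continuity, if a link has zero torque at all times and one end is constant, then so is the other.

We claim that each agent $i$ other than the root is at rest, and that the link to its parent has zero torque. Assume this for the children of $i$. Agent $i$ is damped or has a child, so a link with zero torque joins it to a constant attitude. Hence $R_i$ is constant and $\tau_i=0$. All terms of $\tau_i$ other than that of the parent vanish, so this term vanishes too. The claim follows by induction. The root has a child, so it is also at rest. By LaSalle's principle, every solution approaches $\mathcal U$.

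By Lemma~\ref{lem:zero}, $\mathcal U$ is a finite union of disjoint compact manifolds. Each is an orbit of the right multiplication of all attitudes by a common rotation. At a point of $\mathcal U$, let $\mathcal T$ be the tangent space of the orbit. It is given by $\dot\eta_i=0$ for all agents and $\Delta=0$ for all links.

The matrices $C$ are nonsingular, so the induction above applies to the linearized system, with \eqref{eq:V2} in place of \eqref{eq:Vdot}. Thus a solution of the linearized system with constant $V_2$ is a constant element of $\mathcal T$. Constant and periodic solutions have constant $V_2$. So do solutions $y_1+ty_0$ with $y_0\in\mathcal T$. Hence the only eigenvalue on the imaginary axis is zero, it is semisimple, and its eigenspace is $\mathcal T$.

Each component of $\mathcal U$ is therefore normally hyperbolic. By \cite[Theorem~4.1]{HPS}, every solution approaching a component converges to one of its points. Moreover, these solutions fill an immersed submanifold whose codimension is the number of eigenvalues with positive real part. This proves (i).

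At a point of $\mathcal U\setminus\Gamma$, the form $V_2$ takes a negative value, by Lemma~\ref{lem:zero} and because the link differences on a tree are independent. If no eigenvalue had positive real part, every solution of the linearized system would converge to a point of $\mathcal T$, where $V_2=0$. This contradicts $\dot V_2\le0$. The codimension above is thus positive, and (ii) and (iii) follow.
\end{proof}

\begin{theorem}\label{th:spin}
Consider the leaderless scheme with $k_{ij}=k_Q$ on all edges. Let $u\ne v$ be undamped leaves with triaxial inertias. If they are siblings, assume that $J_uJ_v\ne J_vJ_u$. Then there is a solution on which $\omega_u$ and $\omega_v$ are nonzero constants, while all other agents and all auxiliary systems are at rest.
\end{theorem}

\begin{proof}
Since $\D\ne\emptyset$, the path from $u$ to $v$ has the form $u,w_0,\dots,w_q,v$ with $q\ge0$. Let $\phi\in(0,\pi/2)$ satisfy $(m_1+m_3)\sin\phi=h$. Let $H$ be the half-turn about the eigenvector of $M_\rho$ for $m_1$. Then $Hz=-z$ and $T_\rho(HR,HS)=T_\rho(R,S)$. Let $x$ be the first column of $X$, and write $Hx=Z(\vartheta_0)x$.

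Choose $\phi_1,\dots,\phi_q\in\{\phi,\pi-\phi\}$ so that
\[
\vartheta=\vartheta_0-(\phi_1+\dots+\phi_q)
\]
is admissible for $(J_u,J_v)$. Lemma~\ref{lem:angle} allows this. Indeed, if $q=0$, the inertias do not commute. If $q\ge1$, the two choices of $\phi_1$ give different angles modulo $\pi$. Take $e,e',n$ as in \eqref{eq:adm}, and choose $\Omega,\Omega'>0$ with
\begin{equation}\label{eq:balance}
\Omega^2e\times J_ue=k_Qhn=-\Omega'^2e'\times J_ve' .
\end{equation}

Set $R_{w_0}=S(e,n)$ and $R_{w_j}=Z(\phi_j)R_{w_{j-1}}$ for $1\le j\le q$. Then $R_{w_q}=HS(e',-n)$, because both rotations map $n$ to $z$ and $e'$ to $Hx$. Set
\[
R_u(t)=R_{\Omega t}(e,n),\qquad R_v(t)=HR_{\Omega't}(e',-n).
\]
Give each remaining agent the attitude of the nearest $w_j$, and put $\hat R_i=R_i$ for $i\in\D$.

All links off the path have zero torque. By Lemma~\ref{lem:circle} and \eqref{eq:planar}, $T_\rho(R_i,R_j)=hn$ whenever $j$ follows $i$ on the path. The torques on each $w_j$ therefore cancel, while $\tau_u=k_Qhn=-\tau_v$. By \eqref{eq:balance}, the constants $\omega_u=\Omega e$ and $\omega_v=\Omega'e'$ satisfy \eqref{eq:body}.
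\end{proof}

\begin{corollary}\label{cor:LL}
Consider the leaderless scheme with $k_{ij}=k_Q$. Suppose that all leaves have triaxial inertias, and that the inertias of any two siblings are equal or do not commute. Then the angular velocities tend to zero along every solution if and only if at most one leaf is undamped.
\end{corollary}

\begin{proof}
By Theorems~\ref{th:suff} and~\ref{th:spin}, only undamped siblings $u,v$ with $J_u=J_v$ remain to be treated. Let $J_un=jn$ with $\|n\|=1$, and choose $S\in SO(3)$ with $Sn=z$. Put $R_u=Z(\theta)S$ and $R_v=Z(-\theta)S$, and set all other attitudes equal to $S$. By \eqref{eq:planar}, this is a solution whenever $j\ddot\theta=-k_Q(m_1+m_3)\sin\theta$. This equation has nonconstant periodic solutions.
\end{proof}

The hypothesis of Corollary~\ref{cor:LL} holds on an open set of inertias of full measure. It also holds for identical triaxial agents.

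\section{Leader--Follower Attitude Synchronization}

\begin{theorem}\label{th:suffLF}
Consider the leader--follower scheme, and suppose that every leaf other than agent $1$ is damped. Then statements (i)--(iii) of Theorem~\ref{th:suff} hold for all inertias, gains and reference attitudes.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{th:suff} with agent $1$ as the root. At the end of the induction, $\tau_1=0$ shows that the reference link has zero torque. The set $\mathcal U$ is now finite, and $\mathcal T=\{0\}$.
\end{proof}

We next show that a spin of the kind described in Lemma~\ref{lem:circle} can trap an open set of solutions. Call an inertia matrix \emph{nonresonant} if its eigenvalues satisfy $j_1>j_2\ge j_3$ and
\[
r:=\sqrt{(j_1/j_2-1)(j_1/j_3-1)}\notin\tfrac12\mathbb Z .
\]
This condition holds on an open set of full measure.

\begin{theorem}\label{th:open}
Consider the leader--follower scheme with $M_\rho\succ0$. Let $u\ne1$ be an undamped leaf with nonresonant inertia, and let $w$ be its neighbor. For almost every choice of the gains other than $k_{uw}$, there is $\epsilon_0>0$ with the following property. For each $k_{uw}\in(0,\epsilon_0)$, there are a reference attitude $R_d$ and a nonempty open set of initial conditions from which
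\[
\inf_{t\ge0}\|\omega_u(t)\|>0 .
\]
If $\D=\mathcal V\setminus\{u\}$, this holds for every choice of the other gains, although $\Gamma$ is locally exponentially stable.
\end{theorem}

\begin{proof}
The assertion of local exponential stability is Lemma~\ref{lem:lin}(a). Write $\epsilon=k_{uw}$. Let $p_1,p_2,p_3$ be a right-handed orthonormal basis with $J_up_k=j_kp_k$. Apply Lemma~\ref{lem:lin} to the network without $u$, with reference attitude $S_0=S(p_1,p_3)$. Fix any gains for which its matrix $A_0$ is Hurwitz. The matrices $A_0,B,\chi,G$ do not depend on the spin rate $\Omega>0$, which is chosen in Step~3.

\emph{Step 1: A periodic solution.} For small $\epsilon$, let $\psi=O(\epsilon)$ solve $\Omega^2(j_2-j_1)\sin\psi\cos\psi=\epsilon h$. Put $e=\cos\psi\,p_1+\sin\psi\,p_2$, $n=p_3$, $\omega=\Omega e$ and $L=J_u\omega$. Then
\begin{equation}\label{eq:wL}
\omega\times L=\epsilon hn .
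\end{equation}
Set $R_w=S(e,n)$ and $R_u(t)=R_{\Omega t}(e,n)$. Follow the links from $R_w$ to $R_d$, and at each link $(R,S)$ determine $S$ from $R$ by $kT_\kappa(R,S)=\epsilon hn$. By \eqref{eq:dT}, Lemma~\ref{lem:zero} and the implicit function theorem, this is possible with $S=R+O(\epsilon)$. The last link defines $R_d$. Give each remaining agent the attitude of the nearest agent on this path, and put $\hat R_i=R_i$.

All torques balance, so this is a solution of period $t_p=2\pi/\Omega$ on which only $u$ moves. As $\epsilon\to0$, all other attitudes, including $R_d$, tend to $S_0$.

\emph{Step 2: The variational equation.} Let $\xi$ and $\delta L$ be the variations of $R_u$ and $J_u\omega_u$. Let $x$ collect the other variations, which include $\eta:=\eta_w$. Put $y=(\xi,\delta L,x)$. Let $C=C(t)$ be the matrix of the link $(R_u,R_w)$, and put $f=C^\top\xi$. By \eqref{eq:dT},
\begin{equation}\label{eq:var}
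\begin{aligned}
\dot\xi&=-\omega\times\xi+J_u^{-1}\delta L,\\
\delta\dot L&=-\omega\times\delta L+L\times J_u^{-1}\delta L+\epsilon(C\eta-f),\\
\dot x&=A_\epsilon(t)x+\epsilon Bf,
\end{aligned}
\end{equation}
where $A_\epsilon(t)\to A_0$ uniformly as $\epsilon\to0$. The direction of the flow is $y^\circ=(e,0,0)$. Consider the symplectic form of agent $u$,
\[
\varpi(y_1,y_2)=\xi_1^\top\delta L_2-\xi_2^\top\delta L_1+L^\top(\xi_1\times\xi_2).
\]
For a complex solution $y$, put
\[
K(y)=\frac{\varpi(\bar y,y)}{2\ii},\qquad \Lambda=\exp(t\omega^\times)(\delta L+\xi\times L).
\]
Differentiation gives
\begin{align}
\dot K&=\epsilon\im(f^*\eta),\label{eq:K}\\
\dot\Lambda&=\epsilon\exp(t\omega^\times)\,C(\eta-\xi).\label{eq:Lam}
\end{align}
In both computations the terms containing $J_u^{-1}\delta L$ cancel. The term containing $\omega\times L$ is rewritten using $(\omega\times L)^\times=\epsilon(C-C^\top)$, which follows from \eqref{eq:T} and \eqref{eq:wL}.

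All agents other than $u$ are at rest with zero net torque, and the auxiliary links have zero torque. Hence, along the periodic solution,
\begin{equation}\label{eq:dV}
dV(y)=\omega^\top\delta L-\epsilon hn^\top\xi=\Omega\,\varpi(y^\circ,y).
\end{equation}

\emph{Step 3: The modes at $\epsilon=0$.} Put $\zeta=p_2-\ii p_3$, so that $p_1\times\zeta=\ii\zeta$. Put also
\[
\alpha_\pm=\tfrac12\big(\sqrt{j_1/j_2-1}\pm\sqrt{j_1/j_3-1}\big),
\]
so that $\alpha_+^2-\alpha_-^2=r$. For $\epsilon=0$, the subspace $\{x=0,\ p_1^\top\xi=p_1^\top\delta L=0\}$ is invariant under \eqref{eq:var}. It is spanned by the following precession and nutation modes and their conjugates:
\begin{align*}
\text{(P)}\quad&\xi=\mathrm e^{-\ii\Omega t}\zeta,&&\delta L=0,\\
\text{(N)}\quad&\xi=\mathrm e^{\ii r\Omega t}(\alpha_+\zeta+\alpha_-\bar\zeta),&&\delta L=L\times\xi .
\end{align*}
Mode (P) has multiplier $1$ and $K=-j_1\Omega<0$. Mode (N) has the nonreal multiplier $\mathrm e^{2\pi\ii r}$ and $K=rj_1\Omega>0$.

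With $g=hp_1-\lambda\zeta\neq0$, formula \eqref{eq:P} gives
\begin{equation}\label{eq:Cz}
C\zeta=-\lambda\zeta+m_2\mathrm e^{\ii\Omega t}\bar\zeta,\qquad C^\top\zeta=g+m_2\mathrm e^{\ii\Omega t}\bar\zeta .
\end{equation}
For each mode, $f$ is thus a sum $\sum_kf_k\mathrm e^{\ii\sigma_kt}$ whose frequencies differ by nonzero integer multiples of $\Omega$:
\begin{align*}
\text{(P)}\quad f={}&\mathrm e^{-\ii\Omega t}g+m_2\bar\zeta,\\
\text{(N)}\quad f={}&\mathrm e^{\ii r\Omega t}(\alpha_+g+\alpha_-\bar g)+m_2\alpha_+\mathrm e^{\ii(r+1)\Omega t}\bar\zeta\\
&+m_2\alpha_-\mathrm e^{\ii(r-1)\Omega t}\zeta .
\end{align*}
Define $W=\sum_k\im\big(f_k^*\chi(\ii\sigma_k)f_k\big)$, and write $\|f\|_G^2=f^*Gf$. The vectors $f_k$ do not depend on $\Omega$. By Lemma~\ref{lem:lin}(b), $W=-\sum_k\sigma_k\|f_k\|_G^2+O(\Omega^2)$. Since $\|\bar\zeta\|_G=\|\zeta\|_G$,
\begin{align*}
W_{\rm P}={}&\Omega\|g\|_G^2+O(\Omega^2),\\
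W_{\rm N}={}&-r\Omega\,m_2^2(1+\alpha_+^2+\alpha_-^2)\|\zeta\|_G^2\\
&-r\Omega\|\alpha_+g+\alpha_-\bar g\|_G^2+O(\Omega^2).
\end{align*}
Fix $\Omega$ so small that $W_{\rm P}>0>W_{\rm N}$. Then
\begin{equation}\label{eq:sign}
W/K<0\quad\text{for both (P) and (N)}.
\end{equation}

\emph{Step 4: The multipliers for small $\epsilon>0$.} Take a section through the initial point of the periodic solution, with tangent space $\{e^\top\xi=0\}$. Let $\Pi$ be the return map. The function $V\circ\Pi-V$ is nonpositive and vanishes at the fixed point, so $dV\circ D\Pi=dV$ there. By \eqref{eq:dV}, $dV$ is nonzero on the section. Hence the eigenvalues of $D\Pi$ are $1$ and those of its restriction to
\[
\mathcal X_\epsilon=\{y:e^\top\xi=0,\ dV(y)=0\}.
\]
We claim that the latter have modulus less than one for all small $\epsilon>0$.

Suppose not. Along a sequence $\epsilon\to0$ there are then solutions of \eqref{eq:var}, with $y(0)$ a unit vector in the complexification of $\mathcal X_\epsilon$, such that
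\begin{equation}\label{eq:floq}
y(t_p)=\mu y(0)+c\,y^\circ,\qquad|\mu|\ge1 .
\end{equation}
Pass to a subsequence along which $\mu\to\mu_0$ and $y\to y_0$ uniformly on $[0,t_p]$. Since $A_0$ is Hurwitz and $|\mu_0|\ge1$, the $x$-component of $y_0$ is zero. Thus $y_0$ lies in the subspace of Step~3, and $c=e^\top\xi(t_p)\to0$. If $\mu_0\ne1$, then $y_0$ is a multiple of (N) or of its conjugate.

If $\mu_0=1$, then $y_0$ is a combination of (P) and its conjugate. By \eqref{eq:floq},
\[
\Lambda(t_p)-\Lambda(0)=(\mu-1)\Lambda(0)+c\,e\times L,
\]
and the last term is $o(\epsilon)$ by \eqref{eq:wL}. Integrating \eqref{eq:Lam} with the help of \eqref{eq:Cz} gives
\[
\frac{\mu-1}{\epsilon}\Lambda(0)\to\lambda t_p\,\xi_0(0),\qquad\Lambda(0)\to j_1\Omega\,\xi_0(0)\times p_1\ne0 .
\]
Here $\lambda>0$ because $M_\rho\succ0$. Hence $\xi_0(0)$ is an eigenvector of $p_1^\times$, that is, a multiple of $\zeta$ or $\bar\zeta$. After rescaling and possibly conjugating the sequence, we may assume in all cases that $y_0$ is (P) or (N).

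By \eqref{eq:floq}, $x(t_p)=\mu x(0)$, and $\mu_0I-\exp(t_pA_0)$ is invertible. Variation of constants shows that $x/\epsilon$ converges uniformly to the unique solution of $\dot x=A_0x+Bf$ with $x(t_p)=\mu_0x(0)$, where $f$ is the forcing of $y_0$. Since $\mathrm e^{\ii\sigma_kt_p}=\mu_0$ for all $k$, this solution is the steady-state response. Therefore
\[
\eta/\epsilon\to\sum_k\chi(\ii\sigma_k)f_k\mathrm e^{\ii\sigma_kt}.
\]
By \eqref{eq:dV}, $\varpi(y^\circ,y(0))=0$, so $K(y(t_p))=|\mu|^2K(y(0))$. Integrate \eqref{eq:K} over one period. Products of different harmonics integrate to zero, and we obtain
\[
\frac{|\mu|^2-1}{\epsilon^2}\to\frac{t_pW}{K(y_0)} .
\]
The limit is negative by \eqref{eq:sign}. This contradicts $|\mu|\ge1$ and proves the claim.

\emph{Step 5: An open trapped set.} Fix a small $\epsilon>0$. The eigenvalue $1$ of $D\Pi$ is simple, and all others lie inside the unit circle. By the center manifold reduction principle for maps \cite[Sec.~5.1]{Ku}, $\Pi$ is locally topologically conjugate to the product of a linear contraction and the restriction $\Pi_c$ of $\Pi$ to a $C^1$ center curve.

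The tangent of this curve is not in $\mathcal X_\epsilon$. We may thus use $s=V-V_*$ as a coordinate on it, where $V_*$ is the energy of the periodic solution. Then $\Pi_c(0)=0$ and $\Pi_c'(0)=1$, and \eqref{eq:Vdot} gives $\Pi_c(s)\le s$. So $\Pi_c$ maps every small interval $(0,s_0)$ into itself.

Under the conjugacy, the product of such an interval with a small ball gives a nonempty open subset of the section that $\Pi$ maps into itself. This subset can be taken arbitrarily close to the fixed point. Its forward orbit under the flow contains an open set of states from which $\|\omega_u(t)\|\ge\Omega/2$ for all $t\ge0$.
\end{proof}

For $N=2$ there is only one edge. Theorem~\ref{th:open} then applies to the law of \cite{ABT}, with $M_\rho\succ0$ and $k_Q$ small, after the auxiliary system of a nonresonant follower is switched off. In general, Theorems~\ref{th:suffLF} and~\ref{th:open} give the following characterization.

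\begin{corollary}\label{cor:LF}
Consider the leader--follower scheme with $M_\rho\succ0$ and nonresonant inertias at the leaves. Then $\Gamma$ is AGAS for all gains $k_1,k_P,k_{ij}>0$ and all reference attitudes if and only if every leaf other than agent $1$ is damped.
\end{corollary}

\section{Numerical Example}
The following instance of Theorem~\ref{th:spin} is exact and can be checked by hand. Take the path $1$--$2$--$3$--$4$ with $\D=\{2,3\}$. This is a zero forcing set. The linearization at $\Gamma$ has no undamped oscillation, since $\eta_2=\eta_3=0$ forces $\eta_1=\eta_4=0$.

Let $a_1=[1\;0\;0]^\top$, $a_2=z=[0\;0\;1]^\top$, $c_{\rho1}=5$, $c_{\rho2}=3$, $k_Q=1$ and $J_i=\operatorname{diag}(3,5,4)$. Then $h=4$. Put $\theta=\arctan(1/2)$, $\omega_1=[2\;1\;0]^\top$, $\omega_4=[-2\;1\;0]^\top$ and
\begin{align*}
R_1&=Z(\tfrac\pi2+\theta)\exp(t\omega_1^\times),&R_2&=\hat R_2=Z(-\tfrac\pi2-\theta),\\
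R_4&=Z(\tfrac\pi2-\theta)\exp(t\omega_4^\times),&R_3&=\hat R_3=Z(-\tfrac\pi2+\theta).
\end{align*}
With $e=\omega_1/\sqrt5$, the two measurements of agent $1$ contribute the torques
\begin{align*}
5\,b_2^1\times b_1^1&=4z+3\sin(\sqrt5\,t)\,e,\\
3\,b_2^2\times b_1^2&=-3\sin(\sqrt5\,t)\,e .
\end{align*}
The oscillating parts cancel. Likewise, $T_\rho(R_2,R_3)=T_\rho(R_3,R_4)=4z$, and $\omega_1\times J_1\omega_1=4z=-\omega_4\times J_4\omega_4$. The end agents therefore spin forever, and the damped agents feel no net torque.

\section{Conclusion}
On a tree, the velocity-free schemes of \cite{ABT} need auxiliary systems only at the leaves, with one exception allowed: any one leaf in the leaderless case, and the leader otherwise. Corollaries~\ref{cor:LL} and~\ref{cor:LF} show in which senses this placement is also necessary.

The two converses have different scopes. Theorem~\ref{th:spin} holds for every common gain, but it does not decide whether the leaderless spins attract a set of positive measure. Theorem~\ref{th:open} gives an open set, but it requires three independent vectors, a weak edge and a specially chosen reference attitude. Whether almost global stability can fail for a zero forcing set $\D$ in the leaderless scheme, or for a generic reference attitude, remains open.

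\end{document}
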